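# A Stage Bisection Algorithm for Optimizing over the Efficient Set of a Multistage Network, with an Exponent That Is Optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a linear function over the efficient set of a multiple objective linear program whose feasible region is the set of unit flows in a network with $T$ stages and at most $S$ states per stage. The number $k\ge2$ of criteria is fixed. Up to polynomial factors, our algorithm solves the problem exactly in time $S^{(k-2)\log_2T}$ when the function is linearly dependent upon the criteria, and in time $S^{(k-1)\log_2T}$ in general. Under the Strong Exponential Time Hypothesis (SETH), neither coefficient can be lowered, apart from the polynomially solvable dependent cases of two criteria or nonnegative multipliers. In particular, this determines the exponent for computing minimum criterion values over the efficient set. We also prove, unconditionally, a superpolynomial lower bound on linear descriptions of the convex hull of the efficient set.

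**Key words.** Efficient set, linear dependence, nadir value, dynamic programming, computational complexity.

## 1. Introduction

A *multistage network* has layers of nodes numbered $0,1,\dots,T$. The first layer consists of a source and the last of a sink. The arcs of *stage* $t$ lead from layer $t-1$ to layer $t$, and there are no parallel arcs. Let $S$ be the largest size of a layer and $n$ the number of arcs. A source–sink path is called a *route*, and we assume that one exists.

Let $X\subseteq R^n$ be the set of nonnegative unit flows from source to sink. Its extreme points are the incidence vectors of the routes. Thus $X$ is the usual linear programming model of a deterministic dynamic program. For a fixed $k\ge2$, let $C$ be a rational matrix with rows $c_1^T,\dots,c_k^T$, and consider the multiple objective linear program

$$\text{VMAX: } Cx,\quad\text{subject to } x\in X.$$

DEFINITION 1.1. A point $x\in X$ is *efficient* when no $y\in X$ satisfies $Cy\ge Cx$ and $Cy\ne Cx$. The set of efficient points is denoted $X_E$.

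Following Benson [2], we consider the problems

$$\text{(PI)}\ \max_{x\in X_E}\langle g,x\rangle,\qquad \text{(PD)}\ \max_{x\in X_E}\langle d,x\rangle,\qquad \text{(PC)}\ \min_{x\in X_E}\langle c_k,x\rangle .$$

Here $g$ is any rational vector, while $d^T=w^TC$ for a rational $w\in R^k$. Problem (PC), which defines a nadir value, is the case $w=(0,\dots,0,-1)$ of problem (PD). Let $\theta$ be the optimal value of problem (PD), and let $L$ be the length of the input. Logarithms have base 2.

These problems have been studied since Philip [15], largely in the hope of solving them without generating $X_E$. For general polytopes, Benson [2] used linear dependence to solve problem (PD) by a bisection search. Each step decides, by a convex maximization, whether $\theta$ exceeds a given number. That work raises two questions. How much computation can linear dependence save? And is optimizing over $X_E$ really cheaper than generating it?

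Some savings are known. Problem (PD) is easy for two criteria (see [3]), and nadir values can be obtained from subproblems with $k-1$ criteria [6]. For networks, the cost of generation is governed by the number of parametric shortest paths. With one parameter and $N$ nodes, this number is $N^{\Theta(\log N)}$ in the worst case, by results of Gusfield [9] and Carstensen [4] (see also [8], [13]). Quasi-polynomial upper bounds for several parameters appear in [1], [5], [8]. Enumeration of such paths is used for quasi-convex maximization in [14]. However, a large number of efficient routes does not show that the best one is hard to find.

This paper answers both questions for multistage networks. The results, for fixed $k$, are as follows.

(a) Problem (PD) can be solved in time $S^{(k-2)\log T}L^{O(1)}$, and problem (PI) in time $S^{(k-1)\log T}L^{O(1)}$, both in polynomial space (Theorem 3.1).

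(b) Under SETH, the coefficient $k-2$ is optimal for every $k\ge3$ and every fixed $w$ with a negative entry. This holds even for deciding whether $\theta$ exceeds a given number. All other cases of problem (PD) are polynomially solvable. Under SETH, the coefficient $k-1$ is optimal for problem (PI) (Theorem 4.1).

(c) There can be $S^{(k-1-o(1))\log T}$ nondominated extreme outcomes. A linear description of $\operatorname{conv}X_E$ can require $S^{0.58(k-1)\log T}$ inequalities, even with auxiliary variables. These statements are unconditional (Theorem 4.2).

Thus, under SETH, linear dependence lowers the coefficient of $\log T$ by exactly one, unless $w\ge0$. In the worst case it also makes optimization superpolynomially faster than generation.

Section 2 gives the background for the algorithm, which is stated and analyzed in Section 3. Section 4 proves the lower bounds. Section 5 discusses the scope of the results.

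## 2. Theoretical Background

Let $e\in R^k$ be the vector of ones, and let $X(\lambda)$ be the face of $X$ on which $\langle\lambda,Cx\rangle$ is maximal. We use the classical fact [15] that

$$X_E=\bigcup_{\lambda>0}X(\lambda). \tag{1}$$

Hence every efficient point is a convex combination of efficient routes.

Notice also that if $\lambda\ge0$ and $x$ maximizes $\langle e,Cx\rangle$ over $X(\lambda)$, then $x$ is efficient. Indeed, any $y\in X$ with $Cy\ge Cx$ lies in $X(\lambda)$, which forces $Cy=Cx$. Taking $\lambda=w$ solves problem (PD) by two linear programs when $w\ge0$.

For other $w$, one criterion can be dropped. The next result is a linear programming version of the reduction used for nadir values in [6].

THEOREM 2.1. *Suppose that $w$ has a negative entry. Then there is a nonzero $\lambda^*\ge0$ with a zero entry such that every maximizer of $\langle e,Cx\rangle$ over $X(\lambda^*)$ solves problem (PD).*

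Proof. Let $x^0$ solve problem (PD), and choose $\lambda^0>0$ with $x^0\in X(\lambda^0)$. Let $s>0$ be the largest number for which $\lambda^*=\lambda^0+sw\ge0$. For $x\in X(\lambda^*)$,

$$0\le\langle\lambda^0,C(x-x^0)\rangle+s\langle d,x-x^0\rangle\le s\langle d,x-x^0\rangle .$$

Thus $\langle d,x\rangle\ge\theta$ on $X(\lambda^*)$. If $\lambda^*=0$, this holds on all of $X$, and we replace $\lambda^*$ by a unit coordinate vector. The maximizers named in the theorem are efficient, so they are optimal. ■

After scaling, assume that $C$ and $g$ are integral. Fix a nonempty set $I\subseteq\{1,\dots,k\}$ and an integer vector $f\in R^n$, which will break ties. Put

$$p=|I|-1,\qquad \Delta=\max\{1,\|c_1\|_1,\dots,\|c_k\|_1\},\qquad M=k\cdot k!\,\Delta^k,$$

$$\Lambda=\{\lambda\ge0\mid \langle e,\lambda\rangle=M,\ \lambda_i=0\text{ for }i\notin I\}.$$

This is a simplex of dimension $p$. For $j=1,\dots,n$, let $\tau_j=2^nf_j+2^{j-1}$. Distinct routes have distinct $\tau$-values, and a larger $f$-value implies a larger $\tau$-value. With $\delta=1/(1+\|\tau\|_1)$, give arc $j$ the *profit*

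$$\pi_\lambda(j)=(\lambda^TC)_j+\delta\tau_j .$$

The profit of a path is the sum of the profits of its arcs.

DEFINITION 2.1. The *region* $\mathcal R(P)$ of a path $P$, which need not be a route, is the set of $\lambda\in\Lambda$ such that

$$\pi_\lambda(P)-\pi_\lambda(Q)\ge(\delta/T)\,|P\setminus Q|$$

for every path $Q$ with the same ends as $P$. Paths are regarded here as sets of arcs.

Regions are compact and convex. They have three further properties.

(R1) If $\lambda\in\mathcal R(P)$, then $P$ is the unique most profitable path between its ends.

(R2) If $P'$ is a subpath of $P$, then $\mathcal R(P)\subseteq\mathcal R(P')$. To see this, splice a competitor of $P'$ into $P$.

(R3) Each region has a linear description of polynomial size with auxiliary variables. Indeed, lower the profit of each arc of $P$ by $\delta/T$. Then $\lambda\in\mathcal R(P)$ exactly when $P$ is still most profitable. This holds exactly when there are node potentials whose increase along each arc is at least its modified profit, with equality on $P$. Only arcs lying on paths between the ends of $P$ are included.

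THEOREM 2.2. *Let $\lambda^*\ge0$ be nonzero and vanish outside $I$. Then some route $P$ maximizing $\langle f,x\rangle$ over $X(\lambda^*)$ has $\mathcal R(P)\ne\emptyset$.*

Proof. Let $P$, with incidence vector $x^*$, be the route in $X(\lambda^*)$ of largest $\tau$-value. It maximizes $f$ on that face. Consider the vectors $\lambda\ge0$ which vanish outside $I$, satisfy $\langle e,\lambda\rangle\ge1$, and satisfy, for every route $x$,

$$\langle\lambda,C(x^*-x)\rangle=0\ \text{ if }x\in X(\lambda^*),\qquad \langle\lambda,C(x^*-x)\rangle\ge1\ \text{ otherwise}.$$

They form a pointed polyhedron, which contains a multiple of $\lambda^*$. Its defining coefficients are integers of absolute value at most $\Delta$. By Cramer's rule, it has a vertex whose entries sum to at most $M$. Multiplying this vertex by a factor of at least one gives a point $\lambda$ of the polyhedron in $\Lambda$.

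At $\lambda$, the profit of $P$ exceeds that of any other route in $X(\lambda^*)$ by at least $\delta$. It exceeds that of each remaining route by at least $1-\delta\|\tau\|_1=\delta$. Since $|P\setminus Q|\le T$, we have $\lambda\in\mathcal R(P)$. ■

The last prerequisite is a standard consequence of Helly's theorem [12, Section 8.1]. Write lexmin for the lexicographically smallest point of a compact set.

LEMMA 2.1. *Let $p\ge1$. If $2p$ compact convex subsets of $\Lambda$ have a nonempty intersection with lexmin $\lambda$, then some $p$ of them have an intersection with lexmin $\lambda$.*

Proof. The points of $\Lambda$ lexicographically smaller than $\lambda$ form a convex set. Adding this set to the family makes the intersection empty. By Helly's theorem, some $p+1$ members have empty intersection, and the added set must be among them. The other $p$ are as required. ■

## 3. The Stage Bisection Algorithm

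The algorithm bisects the stages, as in Gusfield's counting argument [9]. Bisection doubles the number of subproblems, but Lemma 2.1 allows half of them to be discarded and later recovered. A related reduction for counting the vertices of Minkowski sums is due to Weibel [17].

A *request* is an ordered pair of nodes joined by a path, possibly one with no arcs. Its *span* is the number of arcs in such a path. The following procedure takes an integer $\ell\ge0$ and a list of $p\ge1$ requests of span at most $2^\ell$. It reports points of $\Lambda$, one at a time.

**Weight Generation Procedure**

*Step 1.* If $\ell=0$, report lexmin $\Lambda$ and stop.

*Step 2.* For each request, say of span $u$, choose a node that lies $\lceil u/2\rceil$ arcs along some path joining its ends. This splits the list into $2p$ half-requests. Choose $p$ of these and call the procedure on them with $\ell-1$. Do this for all possible choices, and execute Step 3 for each point $\lambda$ reported by each call.

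*Step 3.* Find a most profitable path at $\lambda$ for each of the $2p$ half-requests. Join these in pairs to obtain paths $P_1,\dots,P_p$ for the original requests. If $\bigcap_i\mathcal R(P_i)$ is nonempty, report its lexmin.

LEMMA 3.1. *For all paths $P_1,\dots,P_p$ joining the given requests with $\bigcap_i\mathcal R(P_i)\ne\emptyset$, the procedure reports the lexmin of this intersection. For $\ell\le\lceil\log T\rceil$, it makes at most $(4S)^{p\ell}$ reports, takes time $(4S)^{p\ell}L^{O(1)}$, and uses polynomial space.*

Proof. If $\ell=0$, each request has only one path, whose region is $\Lambda$.

Let $\ell>0$, and consider the choice in Step 2 of the middle nodes of $P_1,\dots,P_p$. By (R2), the regions of the $2p$ halves have a common point. Let $\lambda$ be the lexmin of their intersection. By Lemma 2.1 and induction, one of the recursive calls reports $\lambda$. Since $\lambda$ lies in all $2p$ regions, (R1) shows that Step 3 recovers all $2p$ halves. It therefore reports the required point.

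Step 2 makes at most $S^p\binom{2p}{p}\le(4S)^p$ calls, which gives the bound on the number of reports. At each depth of the recursion, Step 3 is executed at most $(4S)^{p\ell}$ times in total. By (R3), one execution needs $2p$ longest path computations and $k$ linear programs. Every reported point is a vertex of a polytope whose defining coefficients have polynomial length, so the numbers do not grow with the depth. Only one call per depth is active at any time. ■

The algorithm can now be given.

**Stage Bisection Algorithm for Problems (PD) and (PI)**

*Initialization Step.* For problem (PD) with $w\ge0$, solve the two linear programs of Section 2 and stop. For any other problem (PD), set $f=C^Te$ and let $I$ range over the sets of $k-1$ criteria. For problem (PI), set $f=g$ and $I=\{1,\dots,k\}$.

*Iteration $I$.*

*Step I.1.* Form $\Lambda$ and the profits. If $p=0$, report the single point of $\Lambda$. Otherwise, run the Weight Generation Procedure with $\ell=\lceil\log T\rceil$ on $p$ copies of the source–sink request.

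*Step I.2.* For each reported $\lambda$, find a most profitable route $x$. Test whether $x$ is efficient by maximizing $\langle e,Cy\rangle$ subject to $y\in X$ and $Cy\ge Cx$.

*Step I.3.* If $x$ is efficient and is the best such route found so far, make it the incumbent.

THEOREM 3.1. *For fixed $k\ge2$, the algorithm finds an exact, globally optimal solution in polynomial space. It takes time $S^{(k-2)\log T}L^{O(1)}$ for problem (PD) and $S^{(k-1)\log T}L^{O(1)}$ for problem (PI). For problem (PD) with $w\ge0$, it takes polynomial time.*

Proof. The case $w\ge0$ was treated in Section 2. In the other cases, Lemma 3.1 with $P_1=\dots=P_p$ and (R1) show that Step I.2 examines every route with a nonempty region. For $p=0$ this follows from (R1) alone.

For problem (PD), Theorems 2.1 and 2.2 show that in some iteration one of these routes is optimal. For problem (PI), use (1) to choose $\lambda^*>0$ such that $X(\lambda^*)$ contains an optimal solution. Every maximizer of $g$ on this face is optimal, and Theorem 2.2 applies again. Since only efficient routes are accepted, the final incumbent is optimal.

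There are at most $k$ iterations, and

$$(4S)^{p\lceil\log T\rceil}\le(4S)^pT^{2p}S^{p\log T}.$$

Here $p=k-2$ for problem (PD) and $p=k-1$ for problem (PI). ■

## 4. Optimality Issues

SETH [10] asserts that for every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. To match Theorem 3.1, we must make each free weight encode about $\log S\log T$ Boolean variables. We must also ensure that no weight produces an efficient route that reads these variables inconsistently.

Sugishita and Carvalho [16] encode truth assignments in the digits of one parameter of a general bilevel linear program. The device of shifting a network state by a digit, with costs linear in the state, comes from [4] and [13]. The version of that construction in [8] triples the number of stages for each digit, whereas we can afford only to double it. Path sequences with the doubling rate also appear in [8], but as purely combinatorial objects, without costs that make them optimal.

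Fix integers $h,b\ge1$, and put

$$H=2^h,\qquad B=2^{b+1}-1,\qquad \varepsilon=\frac1{100hH^2B^3},\qquad \kappa=\frac{\varepsilon^{2h}}{10H}.$$

Write each $t\in\{1,\dots,H-1\}$ as $t=(2i+1)2^{j-1}$, and call $j=j(t)$ its *level*. Define

$$s_t=(-1)^i,\qquad \omega_t=2^{j-h},\qquad \gamma_t=2s_t\omega_t\varepsilon^j,\qquad \beta_t=\gamma_{t-2^{j-1}}-\gamma_{t+2^{j-1}},$$

where $\gamma_0=\gamma_H=0$. Within each level the signs $s_t$ alternate, and the numbers $\omega_t\ge2/H$ sum to one. The indices $t\pm2^{j-1}$ are consecutive multiples of $2^j$. Hence $|\beta_t|\le4\varepsilon^{j(t)+1}$, and, by telescoping,

$$\sum_{t>u,\ j(t)=j}\beta_t=\gamma_u\qquad\text{whenever }2^j\text{ divides }u\text{ and }0\le u<H. \tag{2}$$

DEFINITION 4.1. The *digit network* has $H$ stages. Layer 0 has the single state 0, and layers $1,\dots,H-1$ have states $0,\dots,hB$. For $t<H$, stage $t$ has an arc from $r$ to $r+s_tz$ for each *digit* $z\in\{0,\dots,B\}$ for which the latter state exists. With $j=j(t)$ and $\rho=\min\{r,r+s_tz\}$, this arc carries the two values

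$$\xi=\omega_t\varepsilon^jz,\qquad \zeta=\omega_t\varepsilon^{2j}z^2+\beta_t\varepsilon^jz\rho .$$

Stage $H$ joins every state to the sink by an arc with $\xi=\zeta=0$ and no digit.

For a route $P$ of this network, let $z_t$ and $\rho_t$ be its data at stage $t$. Let $\xi(P)$ and $\zeta(P)$ be its totals. For real $\mu$, put

$$\Phi(P,\mu)=\zeta(P)-2\mu\xi(P)+\mu^2 .$$

For each $a\in\{0,\dots,B\}^h$ there is a route $P_a$ with $z_t=a_{j(t)}$ for all $t$. It stays within the allowed states because level $j$ always contributes either $0$ or $a_j$ to the state. Write $[a]=\sum_ja_j\varepsilon^j$. Then $\xi(P_a)=[a]$, and $[a]$ determines $a$.

EXAMPLE 4.1. For $h=2$,

$$\xi=\tfrac12\varepsilon(z_1+z_3)+\varepsilon^2z_2,\qquad \zeta=\tfrac12\varepsilon^2(z_1^2+z_3^2)+\varepsilon^4z_2^2+2\varepsilon^3z_3(z_1+z_2-z_3).$$

When $z_1=z_3$, we obtain $\zeta=\xi^2$, so that $\Phi=(\mu-\xi)^2$.

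LEMMA 4.1. *Let $1\le j\le h$, and suppose that $P$ has $z_t=a_{j(t)}$ whenever $j(t)<j$. Put $y=\sum_{l<j}a_l\varepsilon^l$ and $\chi=(\mu-y)/\varepsilon^j$, and let $D$ be the distance from $\chi$ to $[0,B]$. Then*

$$\varepsilon^{-2j}\Phi(P,\mu)=\sum_{j(t)=j}\omega_t(z_t-\chi)^2+E,\qquad |E|\le\frac{1+D}{10H}. \tag{3}$$

Proof. Write $\xi=\xi(P)$ and $y_l=\sum_{i\le l}a_i\varepsilon^i$, with $y_0=0$ and $a_0=0$. Fix $l<j$ and a stage $t$ of level $l$. The number $\rho_t$ is the state before stage $t$ if $s_t=1$, and the state after it if $s_t=-1$. In both cases the stages of level $l$ contribute zero to it.

For $i<l$, exactly $t/2^i$ stages of level $i$ precede $t$. This number is odd only for $i=l-1$. Therefore

$$\rho_t=a_{l-1}+\sum_{u<t,\ j(u)>l}s_uz_u .$$

By (2), including its case $u=0$,

$$\sum_{j(t)=l}\beta_t\rho_t=\sum_{j(u)>l}s_uz_u\gamma_u=2(\xi-y_l).$$

Thus level $l$ contributes to $\zeta(P)$ the amount

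$$a_l^2\varepsilon^{2l}+2a_l\varepsilon^l(\xi-y_l)=(\xi-y_{l-1})^2-(\xi-y_l)^2 .$$

The levels below $j$ together contribute $2\xi y-y^2$. If $\zeta'$ is the contribution of the other levels, then

$$\Phi(P,\mu)=(\mu-y)^2-2(\mu-y)(\xi-y)+\zeta' .$$

Substitute $\xi-y=\sum_{j(t)\ge j}\omega_t\varepsilon^{j(t)}z_t$ and divide by $\varepsilon^{2j}$. This gives the equation in (3), with

$$E=\sum_{j(t)>j}\omega_t\left(\varepsilon^{2j(t)-2j}z_t^2-2\chi\varepsilon^{j(t)-j}z_t\right)+\sum_{j(t)\ge j}\beta_t\varepsilon^{j(t)-2j}z_t\rho_t .$$

Hence

$$|E|\le H\varepsilon(B^2+2B|\chi|+4hB^2)\le5hHB^2\varepsilon(1+|\chi|).$$

The bound in (3) follows from $1+|\chi|\le2B(1+D)$. ■

Call $P$ *$\mu$-good* when $\Phi(P,\mu)\le\Phi(Q,\mu)+\kappa$ for every route $Q$ of the digit network. The next result shows that, for every $\mu$, an inconsistent good route must use an even digit.

LEMMA 4.2. (a) *For each real $\mu$, at most one $\mu$-good route has only odd digits. Such a route has the form $P_a$.*

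(b) *If $\mu=[a]$, then $P_a$ is the only $\mu$-good route.*

Proof. Let $P$ be $\mu$-good and satisfy the hypothesis of Lemma 4.1 at level $j$. Let $\bar\chi$ be the point of $[0,B]$ nearest to $\chi$. We claim that

$$|z_t-\bar\chi|<3/4\qquad\text{for every }t\text{ of level }j. \tag{4}$$

Let $z^*$ be an integer nearest to $\bar\chi$. Apply (3) to $P$ and to the route with digit vector $(a_1,\dots,a_{j-1},z^*,0,\dots,0)$. Since $\kappa\varepsilon^{-2j}\le1/(10H)$,

$$\sum_{j(t)=j}\omega_t\left[(z_t-\chi)^2-(z^*-\chi)^2\right]\le\frac{3(1+D)}{10H}.$$

Each bracket is nonnegative, so each is at most $3(1+D)/20$. On the other hand, the bracket equals

$$(z_t-\bar\chi)^2-(z^*-\bar\chi)^2+2D|z_t-\bar\chi| .$$

If (4) failed, this would be at least $5/16+3D/2$, a contradiction.

The number $\bar\chi$ depends only on $\mu$ and $a_1,\dots,a_{j-1}$, and at most one odd integer satisfies (4). Part (a) follows by induction on $j$.

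For part (b), suppose that $P$ agrees with $P_a$ below level $j$. Then $|\bar\chi-a_j|\le|\chi-a_j|\le hB\varepsilon\le1/4$, so (4) forces $z_t=a_j$ on level $j$. By induction $P=P_a$. A $\mu$-good route exists, since any minimizer of $\Phi(\cdot,\mu)$ is one. ■

Now let $p\ge1$. Consider a CNF formula with $m$ nonempty clauses of at most $q$ literals each, and with $phb$ variables indexed by triples $(i,j,l)$. Identify truth assignments with lists $a^1,\dots,a^p$ of vectors of odd digits, by letting variable $(i,j,l)$ be bit $l$ of $(a^i_j-1)/2$.

A *track* consists of $p$ digit networks in series, said to be of types $1,\dots,p$. For each clause, form a *block* by placing one track per literal in parallel between two nodes. Join the blocks in series. The resulting *formula network* has

$$T=mp2^h,\qquad B+1\le S\le q(hB+1). \tag{5}$$

Define a penalty vector $\nu\in\{0,1\}^n$ by setting $\nu=1$ on the following arcs:

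(i) every arc with an even digit;

(ii) in the track of a literal on variable $(i,j,l)$, every arc in stage $2^{j-1}$ of the digit network of type $i$ whose digit is odd and makes the literal false.

For $i\le p$, let $c_i$ equal $2\xi$ on the digit networks of type $i$ and zero elsewhere. Let

$$c_{p+1}=-\zeta-(\kappa/H)\nu .$$

Call a route *canonical* for an assignment if it follows $P_{a^i}$ in each digit network of type $i$ that it visits, and uses the track of a true literal in each clause that has one. Its penalty in a block is 0 if the clause is satisfied and 1 otherwise. All canonical routes for one assignment have the same criterion values.

LEMMA 4.3. *Use the criteria $c_1,\dots,c_{p+1}$.*

(a) *For any assignment, the optimal routes for the positive weight $([a^1],\dots,[a^p],1)$ are exactly its canonical routes.*

(b) *Every efficient route with no even digit is canonical for some assignment.*

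Proof. Every route visits $m$ digit networks of each type. Hence, for a weight $(\mu_1,\dots,\mu_p,1)$, the optimal routes are those that minimize the sum of

$$\Phi(P,\mu_i)+(\kappa/H)\nu(P)$$

over the digit networks visited. Here $P$ is the part of the route in that network, and $i$ is its type. Each such part can be changed independently, and $0\le\nu(P)<H$. In an optimal route, therefore, every part of type $i$ is $\mu_i$-good.

In (a), Lemma 4.2(b) forces every part of type $i$ to be $P_{a^i}$. Among the routes with this property, only the penalty varies, and the canonical routes are its minimizers.

In (b), choose a weight by (1) and scale its last entry to one. By Lemma 4.2(a), all parts of type $i$ equal one route $P_{a^i}$ with odd digits. Moving to another track of a block with the same digits changes only the penalty. Optimality thus forces a true literal wherever there is one. ■

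THEOREM 4.1. *Assume SETH, and fix $k$ and $\eta>0$.*

(a) *Let $k\ge3$, and fix a rational $w$ with a negative entry. No algorithm decides, for all multistage networks, whether $\theta$ exceeds a given number in time $S^{(k-2-\eta)\log T}L^{O(1)}$. The same holds for deciding whether problem (PC), with $c_k\ge0$, has optimal value zero.*

(b) *Let $k\ge2$. No algorithm solves problem (PI) for all multistage networks in time $S^{(k-1-\eta)\log T}L^{O(1)}$.*

Proof. For (b), take $p=k-1$ and $g=-\nu$ in the formula network. By (1) and Lemma 4.3, the optimal value is 0 if the formula is satisfiable and at most $-1$ otherwise.

For (a), take $p=k-2$ and order the criteria so that $w_k<0$. Put

$$\Gamma=\sum_{i<k}|w_i|\,\|c_i\|_1,\qquad c_k=\frac{2\Gamma+2}{|w_k|}\,\nu .$$

Then $\langle d,x\rangle$ differs from $-(2\Gamma+2)\langle\nu,x\rangle$ by at most $\Gamma$ on $X$.

Suppose that the formula is satisfiable, and let $x$ be canonical for a satisfying assignment. If $y\in X$ and $Cy\ge Cx$, then $y$ is also optimal for the weight in Lemma 4.3(a). It is therefore a convex combination of canonical routes for that assignment, and $Cy=Cx$. Thus $x$ is efficient for all $k$ criteria. Since its penalty is zero, $\theta\ge-\Gamma$.

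Suppose that the formula is unsatisfiable, and let $x$ be efficient for all $k$ criteria. Choose $y$ efficient for the first $k-1$ criteria and at least as good as $x$ in each of them. By (1) and Lemma 4.3(b), $\langle\nu,y\rangle\ge1$. Efficiency of $x$ gives $\langle c_k,x\rangle\ge\langle c_k,y\rangle$, so $\langle\nu,x\rangle\ge1$. Hence $\theta\le-\Gamma-2$.

The formula is thus satisfiable exactly when $\theta>-\Gamma-1$. The same argument shows that it is satisfiable exactly when problem (PC) has value zero.

It remains to compare sizes, and we may assume $\eta<p$. Fix $q$, and take a $q$-CNF formula with $v$ variables and no repeated clauses, so that $m=v^{O(1)}$. Set $h=b=\lceil\sqrt{v/p}\,\rceil$, adding unused variables as needed. By (5),

$$\log S=(1+o(1))h,\qquad \log T=(1+o(1))h,\qquad p\log S\log T=(1+o(1))v.$$

The instance has length $2^{O(\sqrt v)}$ and can be built in time $2^{O(\sqrt v)}$. An algorithm with running time $S^{(p-\eta)\log T}L^{O(1)}$ would decide satisfiability in time $2^{(1-\eta/p+o(1))v}$. Since $\eta/p$ does not depend on $q$, this contradicts SETH. ■

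The statement about problem (PC) also excludes approximating its value within any finite ratio in the stated time. Taking $b=\lceil\alpha h\rceil$ in the proof gives the same bounds on families with $\log S/\log T\to\alpha$, for any fixed rational $\alpha>0$.

Finally, consider methods that generate all nondominated extreme outcomes, or that replace $X_E$ by a linear description of its convex hull. The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it. It does not increase on passing to a face or a linear image. Sharpening a result of [7], Kaibel and Weltge [11] proved that the correlation polytope $\operatorname{conv}\{yy^T\mid y\in\{0,1\}^v\}$ has extension complexity at least $(3/2)^v$.

THEOREM 4.2. *For each fixed $k\ge2$, there are multistage networks with $k$ criteria and $S,T\to\infty$ for which*

(a) *$CX$ has at least $S^{(k-1-o(1))\log T}$ nondominated extreme points, and*

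(b) *$\operatorname{conv}X_E$ has extension complexity at least $S^{0.58(k-1)\log T}$.*

Proof. Take $p=k-1$, $b=h$ and $v=ph^2$. Use the formula network for the clauses $\neg y_i\vee\neg y_j$, $1\le i\le j\le v$. As above, $v=(1-o(1))p\log S\log T$.

By Lemma 4.3(a), each assignment gives a positive weight with a unique optimal outcome. The $i$th entry of this outcome is $2m[a^i]$ for $i\le p$, so the $2^v$ outcomes are distinct. This proves (a).

By (1) and Lemma 4.3, the face of $\operatorname{conv}X_E$ with no flow on even digits is the convex hull of the canonical routes. On a canonical route, the penalty in block $(i,j)$ equals $y_iy_j$. This face therefore maps linearly onto the correlation polytope. Since $\log(3/2)>0.58$, part (b) holds for all large $h$. ■

## 5. Concluding Remarks

For multistage networks with a fixed number of criteria, the optimal coefficient of $\log T$ in the exponent is, under SETH, $k-1$ for problem (PI) and $k-2$ for problem (PD), dropping to zero when $w\ge0$. With three or more criteria, problem (PC) thus has intermediate complexity. It has no polynomial algorithm under SETH. Yet it is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.

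Theorem 3.1 also applies to any polytope given as a linear image of $X$, since the criteria and the objective can be pulled back to $X$. This includes the unit flow polytope of any acyclic network on $N$ nodes without parallel arcs, with $S,T\le N$.

The results concern efficiency in the linear program, where a route can be dominated by a mixture of routes. The degree of the polynomial factors depends on $k$, and no claim is made about practical running times. The algorithm relies on the fact that fixing one node splits a path into independent parts. Assignment and general capacitated flow problems lack this property, and their exponents are not determined here.
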